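# How Far Can the Winner's Curse Be Broken? Minimax Limits of Two-Sample Mendelian Randomization without Exact Normality

Claude

*Autonomous unpublished manuscript*

## Abstract

The rerandomized inverse variance weighted (RIVW) estimator of Ma, Wang and Wu removes the winner's curse without a third sample, provided that the summary statistics are exactly normal given their standard errors. We determine how far this requirement can be relaxed. Each SNP-exposure estimate may depart from the normal model in its own unknown way, with likelihood ratio in $[1-\Delta,1+\Delta]$. The departure is either a non-normal error with correct low-order moments, or a follow-up sample whose size depends on a first-stage estimate.

Suppose that the causal effect is bounded, pleiotropy is absent, and about $s$ of $p$ SNPs are relevant, with strength $\kappa$. If $\log p\ll\kappa=s^{o(1)}$, $s^{-1/2+c}\le\Delta\le1$ and $s^2\Delta^2\le p\le s^{O(1)}$, the minimax error over all two-sample estimators is
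$$\Delta\exp\Big\{-(1+o(1))\sqrt{\log(s\Delta^2)\,\log\big(\kappa/\sqrt{\log p}\big)}\Big\}.$$
A new estimator attains this rate, but no estimator improves on the worst-case error of RIVW by a power of $s$. For fixed $\Delta$, no polynomial rate is possible. A third sample used only for selection restores the rate $(s\kappa)^{-1/2}$.

## 1 Introduction

### 1.1 Motivation

Two-sample Mendelian randomization (MR) often uses one genome-wide association study (GWAS) both to choose instruments and to measure their effects on the exposure. The traditional protection against the resulting winner's curse is to select on a third sample. Ma, Wang and Wu [1] showed that the third sample can be dispensed with. They add artificial noise at the selection stage and then Rao–Blackwellize. Their RIVW estimator has error of order $(p_\lambda\kappa_\lambda)^{-1/2}$, where $p_\lambda$ is the number of selected SNPs and $\kappa_\lambda$ is their average strength.

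The two remedies rest on different assumptions. A third sample is independent of the estimation sample whatever the error distribution. The independence created by rerandomization requires each estimate to be normal given its standard error. The sigma-based pruning of [1] likewise treats standard errors as fixed.

This can fail even in very large studies. If a SNP is followed up because of an early result and the two stages are pooled, its standard error depends on its estimation error. For example, the GIANT study of body mass index [2], which is analyzed in [1], includes cohorts typed on an array whose SNPs were chosen partly from earlier association results [3]. We ask whether some refinement of RIVW can still replace the third sample under such departures.

### 1.2 Our contributions

We consider about $s$ relevant SNPs of strength $\kappa$ among $p\ge s^2\Delta^2$ candidates, where $\Delta\ge s^{-1/2+c}$ measures the departure from normality. The selection cutoff is $\lambda\asymp\sqrt{\log p}$, and we keep the condition $\kappa/\lambda^2\to\infty$ of [1]. Section 4.1 gives the full assumptions. Put
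$$M=s\Delta^2,\qquad \ell=\log(\kappa/\lambda),\qquad \Lambda=\sqrt{\ell\log M}.$$

On the theoretical side, we show that every two-sample estimator has worst-case error at least $\Delta e^{-(1+o(1))\Lambda}$ (Theorem 1). This holds when the errors share any fixed number of moments with the normal law. It also holds when the underlying data are exactly Gaussian and only the follow-up size depends on them. Since $e^{\Lambda}=s^{o(1)}$ and RIVW has error $o_p(\Delta)$, RIVW is minimax up to a factor $s^{o(1)}$. A three-sample estimator is better by a power of $s$ (Proposition 1).

On the methodological side, we construct an estimator that attains the bound, including the constant in the exponent (Theorem 2). It uses Hermite polynomials of the outcome estimates to cancel successive orders of selection bias.

We also show that under SNP-specific balanced pleiotropy, the worst-case error is at least $\Delta$ divided by a fixed power of $\kappa$ (Theorem 3).

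### 1.3 Existing literature

The closest work is [1] and its extensions to robust MR [4], Egger regression [5] and sample structure [6]. Liu et al. [6] also weaken the strength condition to $\kappa_\lambda\sqrt{p_\lambda}\to\infty$. These papers analyze particular estimators in a normal model. The debiased IVW estimator [7] can avoid selection altogether, at the price of accumulating noise from all $p$ SNPs. Bowden and Dudbridge [8] correct two-stage GWAS estimates when the design and the stage-specific results are known. To our knowledge, no minimax lower bound was available for the present problem.

Gaussian randomization as a substitute for sample splitting is studied in [9, 10, 11], and the first two papers give conditions for its asymptotic validity beyond normal data. Dharamshi et al. [12] show that a single Gaussian vector with unknown covariance cannot be split into informative independent parts. Our bound concerns estimation error and covers all procedures, whether or not they split the data. Minimax estimation under stopping rules that may depend on the parameter is studied in [13].

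Several of our tools are classical. Lower bounds by moment matching appear in [14, 15], and the hiding of $\sqrt p$ weak signals among $p$ nulls in [16]. Unbiased estimation of nonlinear functions of a normal mean is treated in [17]. High-order Taylor corrections for measurement error are developed in [18], where a common error law is independent of the latent variable. Here the error law varies across SNPs.

### 1.4 Two-sample MR with inexactly normal summary data

For SNP $j$ we observe an exposure estimate $\hat\gamma_j$, its reported precision $T_j=\sigma_{X_j}^{-2}$, and an outcome estimate $\hat\Gamma_j$. We take the outcome standard errors to be equal and use them as the unit of measurement. Fix an integer $J\ge2$ and a number $K>1$. Let $0<\Delta\le1$, and let $\phi$ be the standard normal density.

**Assumption 1 (Measurement error models).** *The triples $(\hat\gamma_j,T_j,\hat\Gamma_j)$, $j\le p$, are independent, and $\hat\Gamma_j\sim\mathcal N(\beta\gamma_j,1)$ is independent of $(\hat\gamma_j,T_j)$. The exposure data follow one of these models.*

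*(N) Non-normal errors. Here $T_j=1$, and $\hat\gamma_j-\gamma_j$ has a density $f_j$ with $|f_j/\phi-1|\le\Delta$ whose first $J$ moments are those of $\phi$.*

*(F) Adaptive follow-up. Here $\hat\gamma_j=\gamma_j+W_j(T_j)/T_j$ for a standard Brownian motion $W_j$. Given $W_j$, the precision $T_j$ is drawn from a kernel $q_j(\cdot\mid W_j(1))$. For some distribution $\pi_j$ on $[1,K]$ and all $m$, $|\mathrm dq_j(\cdot\mid m)/\mathrm d\pi_j-1|\le\Delta$.*

*(F₂) Model (F) with $T_j\in\{1,K\}$.*

In (F), the first stage yields the estimate $\gamma_j+W_j(1)$. A follow-up sample of relative size $T_j-1$ is then collected, and only the pooled result is released.

The $f_j$ and $q_j$ are unknown and SNP-specific. Since the $\gamma_j$ are fixed parameters, nothing prevents $f_j$ or $q_j$ from being related to $\gamma_j$. Replacing $f_j$ by $\phi$, or $q_j$ by $\pi_j$, gives the *reference model*. Conditionally on the $T_j$, this is the normal model of [1].

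## 2 Winner's curse beyond the normal model

Write $\varepsilon_j=\hat\gamma_j-\gamma_j$. In every model above,
$$\mathbb E[T_j\varepsilon_j]=0. \tag{1}$$
Hence $T_j(\hat\Gamma_j-\beta\hat\gamma_j)$ is centered, and it stays centered when multiplied by an independent weight. Suppose that an independent third sample, following the same model, supplies estimates $\hat\gamma_j'$. We can then use
$$\hat\beta_{\mathtt{3S}}=\frac{\sum_j a_jT_j\hat\Gamma_j}{\sum_j a_jT_j\hat\gamma_j},\qquad a_j=\operatorname{sign}(\hat\gamma'_j)\,\mathbf 1\{|\hat\gamma_j'|>\sqrt\kappa/2\}.$$

With two samples, the weight that screens out null SNPs must be computed from the same data. A weight $\psi(\hat\gamma_j)$ creates the bias $-\beta\,\mathbb E[T_j\varepsilon_j\psi(\gamma_j+\varepsilon_j)]$, which depends on the whole error law. A normal-theory correction subtracts its value under the reference model and leaves a term proportional to $\Delta$.

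Some information about this term remains, because $\hat\Gamma_j-\beta\hat\gamma_j$ is a noisy measurement of $-\beta\varepsilon_j$. Recovering $\varepsilon_j^k$ from it inflates the noise by about $|\beta|^{-k}$. Our rate comes from balancing this cost against the reduction in bias.

## 3 Higher-order IVW estimator

Let $R=\sqrt\kappa$. Let $\mathrm{He}_l$ be the Hermite polynomials, so that $\mathbb E\,\mathrm{He}_l(Z)=\mu^l$ for $Z\sim\mathcal N(\mu,1)$. The estimator uses $(s,\kappa,\Delta)$ and a tolerance $\omega\in(0,1)$.

**Step 1 (Smooth instrument selection).** *For $k\ge1$, let $\psi_k$ be the convolution of $\operatorname{sign}(x)\mathbf 1\{3R/4\le|x|\le9R/4\}$ with $2k+1$ uniform densities on $[-R/(16k),R/(16k)]$.*

Then $x\psi_k(x)\ge0$ everywhere, $\psi_k(x)=\operatorname{sign}(x)$ for $R\le|x|\le2R$, and $\psi_k$ vanishes outside $R/2\le|x|\le5R/2$. Moreover,
$$|\psi_k^{(r)}|\le(16k/R)^r,\qquad 0\le r\le2k. \tag{2}$$

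**Step 2 (Bias correction of order $k$).** *Define*
$$U_{j,k}(b)=T_j\Big\{\sum_{l=0}^{k-1}\frac{\psi_k^{(l)}(\hat\gamma_j)}{l!\,b^{l}}\,\mathrm{He}_{l+1}(\hat\Gamma_j-b\hat\gamma_j)+b\,(\mathcal C_{k,T_j}\psi_k)(\hat\gamma_j)\Big\},$$
*where*
$$\mathcal C_{k,t}f=\sum_{l=0}^{k-1}\ \sum_{0\le2i\le l+1}\frac{(-1)^l(l+1)\,t^{i-l-1}}{2^i\,i!\,(l+1-2i)!}\,f^{(2l+1-2i)}.$$

The Hermite sum imitates the infeasible weight $\psi_k(\gamma_j)$ by a Taylor expansion around $\hat\gamma_j$. The last term makes $U_{j,k}(\beta)$ exactly centered under the reference model.

**Step 3 (Pilot estimate).** *Solve $\sum_jU_{j,1}(b)=0$ to obtain*
$$\tilde\beta=\frac{\sum_jT_j\hat\Gamma_j\psi_1(\hat\gamma_j)}{\sum_j\{T_j\hat\gamma_j\psi_1(\hat\gamma_j)-\psi_1'(\hat\gamma_j)\}}.$$

Apart from the weights $T_j$ and the choice of $\psi_1$, this has the form of the smoothed RIVW estimator of [1].

**Step 4 (Higher-order IVW estimator).** *Put $\Lambda'=(1-\omega)\Lambda$. If $|\tilde\beta|\le e^{-\Lambda'}$, set $\hat\beta_{\mathtt{HIVW}}=\tilde\beta$. Otherwise take $\hat k=\lceil2(\Lambda'+\log|\tilde\beta|)/\ell\rceil$, and let $\hat\beta_{\mathtt{HIVW}}$ minimize $|\sum_jU_{j,\hat k}(b)|$ over $|b-\tilde\beta|\le|\tilde\beta|/R$.*

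## 4 Theoretical investigations

Proofs are given in the Supplementary Material below.

### 4.1 Notation and assumptions

Fix the standard deviation $\eta>0$ of the RIVW selection noise, and use the cutoff $\lambda=\sqrt{2(1+\eta^2)\log p}$.

**Assumption 2 (Instruments).** *We have $|\beta|\le1$ and $\max_j|\gamma_j|\le\kappa^2$. At most $4s$ of the $\gamma_j$ are nonzero, and at least $s$ satisfy $R\le|\gamma_j|\le2R$.*

**Assumption 3 (Asymptotic regime).** *As $s\to\infty$, we have $\kappa/\lambda^2\to\infty$, $\log\kappa=o(\log s)$, $s^2\Delta^2\le p\le s^{O(1)}$, and $M\ge s^{c_0}$ for a fixed $c_0>0$.*

Assumption 3 is in force unless stated otherwise. It implies
$$\ell\asymp\log\kappa\to\infty,\qquad \ell\ll\Lambda\ll\log M\asymp\lambda^2. \tag{3}$$
For a given model, $\mathcal P$ denotes the class of distributions satisfying Assumptions 1 and 2. Probability bounds are uniform over $\mathcal P$. Constants $c,C>0$ depend only on $J$, $K$, $\eta$ and the constants in Assumption 3.

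In the reference model, with probability tending to one, $p_\lambda\ge s$ and $\kappa_\lambda\ge\kappa/4$. Also, no SNP contributes more than a fraction $\kappa^3/s$ of the selected sum of $\gamma_j^2$. The conditions of [1, Theorem 1] therefore hold there, and RIVW has error $O_p((s\kappa)^{-1/2})$.

### 4.2 RIVW and the third sample

**Proposition 1 (Benchmarks).** *In each of the three models,*
$$\hat\beta_{\mathtt{3S}}-\beta=O_p\big((s\kappa)^{-1/2}\big),\qquad \hat\beta_{\mathtt{RIVW}}-\beta=O_p\big(\Delta\lambda/\sqrt\kappa\big).$$
*In (F₂) there are distributions under which $|\hat\beta_{\mathtt{RIVW}}-\beta|\ge c\Delta/\sqrt\kappa$ with probability tending to one.*

### 4.3 A lower bound for all two-sample estimators

**Theorem 1 (Lower bound).** *Let $a=1$ in models (N) and (F), and $a=2$ in model (F₂). For fixed $\omega>0$ put $r_s=\Delta\exp\{-(1+\omega)\sqrt a\,\Lambda\}$. Then*
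$$\liminf_{s\to\infty}\ \inf_{\hat\beta}\ \sup_{\mathbb P\in\mathcal P}\ \mathbb P\big[|\hat\beta-\beta|\ge r_s\big]\ge\tfrac12,$$
*where the infimum includes randomized estimators.*

*More precisely, there are two priors on $\mathcal P$, with fixed causal effects satisfying $\beta_1-\beta_0\ge2r_s$, whose data distributions have total variation distance $o(1)$. The prior with effect $\beta_0$ is supported on the reference model.*

The last statement has a consequence for inference. Take any interval with asymptotic coverage $1-\alpha$ uniformly over $\mathcal P$. Under the reference prior, it contains both $\beta_0$ and $\beta_1$ with probability at least $1-2\alpha-o(1)$. It therefore has length at least $2r_s$ with that probability under some exactly normal distribution.

The construction starts by rescaling all $\gamma_j$ and $\beta$ in opposite directions, which is equivalent to shifting the exposure errors. We repair the shifted error laws by adding a $k$th derivative taken in the direction that keeps $\hat\gamma_j$ fixed. The repair is visible in only two places. One is the $k$th and higher moments of $\hat\Gamma_j$, where it is damped by $\beta^k$. The other is a boundary term at $\gamma_j=0$, which the null SNPs conceal.

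The causal effects used tend to zero as $s^{-o(1)}$. They are easily detected in aggregate, but not from any single SNP.

### 4.4 Properties of the higher-order estimator

Let $\mathcal A=\{j:R/4\le|\gamma_j|\le3R\}$ and $\Psi_k(b)=\sum_{j\in\mathcal A}U_{j,k}(b)$. The next two lemmas hold in all three models, for large $s$ and $1\le k\le\lambda$.

**Lemma 1 (Residual selection bias).** *If $\beta\ne0$ or $k=1$, then $|\mathbb EU_{j,k}(\beta)|\le|\beta|\,\Delta\,(C\sqrt k/R)^k$.*

**Lemma 2 (Slope and fluctuation).** *(i) If $\beta\neq0$ and $|b-\beta|\le3|\beta|/R$, then $\partial_b\mathbb E\Psi_k(b)\le-sR/2$.*

*(ii) $\mathbb E\sup_{0<|b|\le2}|b|^{k-1}|\Psi_k(b)-\mathbb E\Psi_k(b)|\le\sqrt s\,\kappa^{Ck}$.*

**Theorem 2 (Attainment).** *In each of the three models, for fixed $\omega\in(0,1)$,*
$$\sup_{\mathbb P\in\mathcal P}\mathbb P\big[|\hat\beta_{\mathtt{HIVW}}-\beta|>\Delta e^{-(1-\omega)\Lambda}\big]\to0.$$

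Thus the minimax error, in probability, is $\Delta e^{-(1+o(1))\Lambda}$ in models (N) and (F).

## 5 Extensions

### 5.1 Balanced horizontal pleiotropy

Theorem 2 uses the known law of the outcome noise. SNP-specific pleiotropy takes this information away.

**Theorem 3.** *In any of the three models, add to $\hat\Gamma_j$ an independent pleiotropic effect $\alpha_j$ with mean $0$, variance $1$ and $|\alpha_j|\le3$, whose law is unknown and may vary with $j$. Then Proposition 1 still holds, and Theorem 1 holds with $r_s=\Delta\kappa^{-C}$.*

In the example, the shape of the law of $\alpha_j$ varies with $\gamma_j$. We do not claim this stronger bound for identically distributed $\alpha_j$.

### 5.2 Unrestricted stopping rules

For $\Delta=1$, the proof of Theorem 2 uses only (1), the bound $1\le T_j\le K$, and uniformly sub-Gaussian tails for $\varepsilon_j$. These hold whenever $T_j\in[1,K]$ is a possibly randomized stopping time of $W_j$. An example is the deterministic rule that follows up exactly the significant SNPs. This class contains (F), so for $p\ge s^2$ its minimax error is $\exp\{-(1+o(1))\sqrt{\ell\log s}\}$.

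### 5.3 Fewer null SNPs

In model (N), the threshold $p=s^2\Delta^2$ is sharp up to a factor $s^{o(1)}$. Suppose instead that $s^{1+c_0}\le p\le s^2\Delta^2$, and consider the estimator $\sum_j\hat\Gamma_j\hat\gamma_j/\sum_j(\hat\gamma_j^2-1)$ of [7].

Its estimating function is centered, with variance $O(p+\|\gamma\|^2)$. Its denominator is $(1+o_p(1))\|\gamma\|^2$. Its error is therefore $o_p(\sqrt p/s)$. Theorem 1, applied with $\sqrt p/s$ in place of $\Delta$, matches this up to a factor $s^{o(1)}$. Across both ranges of $p$, the minimax error in (N) is $\min\{\Delta,\sqrt p/s\}\,s^{o(1)}$.

## 6 Closing remarks

Rerandomization replaces a third sample by knowledge of the error law. In the sparse regime studied here, when that knowledge is inaccurate by $\Delta\ge s^{-1/2+c}$, no two-sample method attains the three-sample rate uniformly. For adaptive follow-up there is a simple remedy, which is to release the first-stage estimates. RIVW applies to them unchanged.

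Our bounds are asymptotic and worst-case, and they do not measure the bias in any particular GWAS. We leave open adaptation to unknown $(s,\kappa,\Delta)$. We also leave open the exact constant in the exponent for (F₂), which lies between $1$ and $\sqrt2$.

## Supplementary Material

For a single SNP we drop the index and write $X=\hat\gamma$ and $Y=\hat\Gamma$. Let $\mathbb E_0$ denote expectation under the reference model. The likelihood ratio bound gives, for any function $V$ of one SNP's data and selection noise,
$$|\mathbb EV-\mathbb E_0V|\le\Delta\,\mathbb E_0|V|. \tag{4}$$
In particular the $\varepsilon_j$ are uniformly sub-Gaussian, and $\max_j|\varepsilon_j|\le C\lambda=o(R)$ with probability tending to one. Throughout, $s$ is large.

### S.1 Proof of Proposition 1

*Third sample.* With probability tending to one, $a_j=0$ for all null SNPs, $a_j\gamma_j\ge0$ for all $j$, and $a_j\gamma_j\ge R$ for at least $s$ indices. Condition on such weights. By (1), $\sum_ja_jT_j(Y_j-\beta X_j)$ is centered, with variance $O(s)$. The denominator is at least $sR-O_p(\sqrt s)$. This gives the first bound.

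*RIVW.* The selected set is $\mathcal S=\{j:|\sqrt{T_j}X_j+Z_j|>\lambda\}$, with independent $Z_j\sim\mathcal N(0,\eta^2)$. Put $z_\pm=(\pm\lambda-\sqrt TX)/\eta$ and $w=1-\Phi(z_+)+\Phi(z_-)$. The corrections of [1] are
$$\hat\gamma_{\mathtt{RB}}=X-\frac{\phi(z_+)-\phi(z_-)}{\eta\sqrt T\,w},\qquad \hat\sigma^2_{\mathtt{RB}}=\frac1T-\frac{z_+\phi(z_+)-z_-\phi(z_-)}{\eta^2Tw}+(\hat\gamma_{\mathtt{RB}}-X)^2 .$$
Let $D=\hat\gamma_{\mathtt{RB}}^2-\hat\sigma_{\mathtt{RB}}^2$ and $v=Y\hat\gamma_{\mathtt{RB}}-\beta D$. Then $\hat\beta_{\mathtt{RIVW}}-\beta=\sum_{\mathcal S}v_j/\sum_{\mathcal S}D_j$.

In the reference model, $\hat\gamma_{\mathtt{RB}}$ and $D$ are unbiased for $\gamma$ and $\gamma^2$ given selection [1, Lemmas 1 and 3]. Hence $\mathbb E_0[v_j\mathbf 1_{j\in\mathcal S}]=0$.

To bound the corrections, assume by symmetry that $X\ge0$. Then $z_+\le\lambda/\eta$ and $|z_-|\ge\max(|z_+|,\lambda/\eta)$. The inequality $\phi(z)\le(1+\max(z,0))(1-\Phi(z))$ gives $|\hat\gamma_{\mathtt{RB}}-X|\le C\lambda$ and $|\hat\sigma_{\mathtt{RB}}^2|\le C\lambda^2$. So $v_j$ has second moment at most $C\lambda^2(\gamma_j^2+\lambda^2)$.

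Recall that $\|\gamma\|^2\ge s\kappa\gg s\lambda^2$. By (4), the sum of $v_j\mathbf 1_{j\in\mathcal S}$ over non-null SNPs has mean $O(\Delta\lambda\sqrt s\|\gamma\|)$ and standard deviation $O(\lambda\|\gamma\|)$. With probability tending to one, $\mathcal S$ contains no null SNP and contains every SNP with $|\gamma_j|\ge C\lambda$, and
$$\sum_{\mathcal S}D_j\ge\|\gamma\|^2/2-Cs\lambda^2\ge\|\gamma\|^2/4.$$
The second bound follows because $\Delta\sqrt s\ge1$.

*Example.* Take $\beta=1$ and exactly $s$ nonzero effects, all equal to $R$. Let $q_j(K\mid m)=(1+\Delta\operatorname{sign}m)/2$. Then $\mathbb E\varepsilon=-\Delta(1-1/K)/\sqrt{2\pi}$.

With probability tending to one, exactly the non-null SNPs are selected, and for all of them $\hat\gamma_{\mathtt{RB}}-X$ and $\hat\sigma^2_{\mathtt{RB}}-1/T$ are $O(e^{-c\kappa})$. The variable $X(Y-X)+1/T$ has mean $-R\,\mathbb E\varepsilon+O(\Delta)$ and variance $O(\kappa)$. The denominator is $(1+o_p(1))s\kappa$. Since $s\Delta^2\to\infty$, the error is at least $c\Delta/R$ with probability tending to one. ∎

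### S.2 Proof of Theorem 1

For an integer $k\ge1$, choose a set $\mathcal T$ of precisions and a degree $d$ as follows.

| Model | $\mathcal T$ | $d$ |
|---|---|---|
| (N) | $\{1\}$ | $k+J+1$ |
| (F) | $\{1+i(K-1)/k:\ 0\le i\le k\}$ | $k$ |
| (F₂) | $\{1,K\}$ | $2k$ |

Parts 1–5 below apply to any $k$ with $d=o(R)$. Put $n=|\mathcal T|$ and
$$\theta=\frac dR,\qquad b=\frac{M^{-1/(2k)}}{2\sqrt k},\qquad B=\frac\Delta\kappa,\qquad \delta=\frac{\Delta}{\kappa^{6}}\Big(\frac{\sqrt d}{C_1R}\Big)^d,$$
where $C_1\ge1$ is a large constant chosen in Part 3. Note that $\theta\le1$ and $\delta\le\kappa^{-6}$.

**Part 1: the reference hypothesis.** Convolving a function bounded by $1$ with $d+1$ uniform densities on $[-1,1]$ gives a $C^d$ function whose derivatives of orders $0,\dots,d$ are bounded by $1$. We can therefore choose two functions with these bounds:

- a probability density $g_1$ supported in $[5R/4,7R/4]$;
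- a cutoff $0\le\chi\le1$ equal to $1$ on $[-\kappa^2/4,\kappa^2/4]$ and to $0$ outside $[-\kappa^2,\kappa^2]$.

On $[0,\infty)$ define the probability density $g(\gamma)=\frac12\theta e^{-\theta\gamma}+\frac12g_1(\gamma)$. Since $e^{\theta\gamma}\le e^{2d}$ on the support of $g_1$,
$$|g^{(r)}(\gamma)|\le C^de^{-\theta\gamma}\quad(r\le d),\qquad e^{-\theta\gamma}\le2R\,g(\gamma),\qquad g(0)\le1. \tag{5}$$

Under both hypotheses, the data of a non-null SNP are generated from a latent triple $(\gamma,m,T)$ by
$$X=\gamma+\frac{m+\sqrt{T-1}\,Z}{T},\qquad Y=b\gamma+Z', \tag{6}$$
where $Z,Z'$ are independent standard normals.

Under hypothesis 0, draw $\gamma\sim g$ and let the true SNP effect be $(1+\delta)\gamma$. Set $\beta_0=b/(1+\delta)$, and use the reference model with $T$ uniform on $\mathcal T$. This is (6) with $m=W(1)+T\delta\gamma$, so the latent density at $T=t$ is
$$u_t^0(\gamma,m)=n^{-1}g(\gamma)\phi(m-t\delta\gamma).$$

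Under hypothesis 1, the true SNP effect will be $\gamma$ and the causal effect $\beta_1=b$. The density $u^0$ violates Assumption 1 under this reading, so we must repair it. First we truncate it. Let
$$u_*=n^{-1}g(\gamma)\phi(m),\qquad \tilde u_t=u_*+\chi(\gamma)\chi(m)(u_t^0-u_*),\qquad h=\sum_{t\in\mathcal T}(u_*-\tilde u_t).$$
Exponential and Gaussian tail bounds give
$$\sum_t\|\tilde u_t-u_t^0\|_1\le Ce^{-\kappa}\le s^{-2}. \tag{7}$$

For $|m|\le\kappa^2$ and complex $|\gamma|\le2\kappa^2$, the function $\exp(t\delta\gamma m-t^2\delta^2\gamma^2/2)-1$ is bounded by $C\delta\kappa^4$. By Cauchy's estimate and $d\le\kappa^2$, so are its first $d$ derivatives in $\gamma$ on $[0,\kappa^2]$. Leibniz's rule and (5) now yield
$$|\tilde u_t-u_*|\le C\delta\kappa^4u_*,\qquad |\partial_\gamma^rh|\le C^d\delta\kappa^4e^{-\theta\gamma}\phi(m)\quad(r\le d). \tag{8}$$

**Part 2: writing $h$ as a sum of derivatives.** We construct $C^d$ functions $H_0,\dots,H_d$, vanishing for $\gamma>\kappa^2$, such that
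$$h=\sum_{i=0}^d\partial_\gamma^{d-i}\partial_m^iH_i,\qquad |\partial_\gamma^r\partial_m^{r'}H_i|\le\delta\kappa^5\Big(\frac{CR}{\sqrt d}\Big)^du_*\quad(r+r'\le d). \tag{9}$$

Let $\phi_0$ be the $\mathcal N(0,1/2)$ density. Cramér's inequality $|\mathrm{He}_r(x)|\le1.09\sqrt{r!}\,e^{x^2/4}$ gives $|\phi_0^{(r)}|\le C^dd^{d/2}\phi$ for $r\le d$. Define
$$(Qf)(m)=\int_{-\infty}^m\Big\{f(z)-\phi_0(z)\int f\Big\}\,\mathrm dz .$$
The integrand has total integral zero, so we may integrate from whichever tail is nearer. Mills' ratio then shows that $|f|\le\phi$ implies $|Qf|\le4\phi$.

Let $Q$ act in the variable $m$, and put $c_i(\gamma)=\int Q^ih\,\mathrm dm$. Iterating $f=(\int f)\phi_0+\partial_mQf$ gives, for $r'\le d$,
$$Q^{d-r'}h=\sum_{i<r'}c_{d-r'+i}\,\phi_0^{(i)}+\partial_m^{r'}Q^dh. \tag{10}$$
Let $(If)(\gamma)=-\int_\gamma^\infty f$. Set $H_d=Q^dh$, and $H_i=(I^{d-i}c_i)(\gamma)\,\phi_0(m)$ for $i<d$. The identity in (9) is (10) with $r'=d$.

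For the bounds, note that $Q$ commutes with $\partial_\gamma$, and that each application of $I$ multiplies the envelope $e^{-\theta\gamma}$ by $1/\theta$. Use (8), together with (10) for the $m$-derivatives of $H_d$. Every derivative in (9) is then at most
$$C^d\delta\kappa^4\,\theta^{-d}d^{d/2}\,e^{-\theta\gamma}\phi(m).$$
Now $\theta^{-d}d^{d/2}=(R/\sqrt d)^d$, while $e^{-\theta\gamma}\phi(m)\le2Rn\,u_*$ and $n\le2^d$. This proves (9).

**Part 3: changing the directions of differentiation.** We claim that, for $0\le i\le d$,
$$\xi^{d-i}\zeta^i=\sum_{t\in\mathcal T}(\xi-t\zeta)^kP_{t,i}(\xi,\zeta)+\zeta^{J+1}P_{*,i}(\xi,\zeta). \tag{11}$$
Here all terms are homogeneous polynomials of degree $d$, and the absolute coefficients of the $P$'s sum to at most $C^d$. In (F) and (F₂), $P_{*,i}=0$.

In (N), expand the monomial in the linear forms $\xi-\zeta$ and $\zeta$. Every term contains the first to a power at least $k$, or the second to a power at least $J+1$. In (F₂), expand in $\xi-\zeta$ and $\xi-K\zeta$. One of the two powers is at least $k$.

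In (F), Lagrange interpolation in $\tau$ gives
$$(\xi-\tau\zeta)^k=\sum_{t\in\mathcal T}(\xi-t\zeta)^k\prod_{t'\in\mathcal T\setminus\{t\}}\frac{\tau-t'}{t-t'} .$$
Compare the coefficients of $\tau^i$. Each numerator has absolute coefficient sum at most $(1+K)^k$. Each denominator has modulus at least $((K-1)/k)^kk!/2^k\ge((K-1)/(2e))^k$. This proves (11).

Let $L_t=\partial_\gamma-t\partial_m$ and $A_t=\sum_iP_{t,i}(\partial_\gamma,\partial_m)H_i$, and define $A_*$ in the same way. By (9) and (11), for $C_1$ large enough,
$$h=\sum_tL_t^kA_t+\partial_m^{J+1}A_*,\qquad |L_t^rA_t|\le Bu_*\quad(0\le r\le k). \tag{12}$$
The $m$-derivatives of $A_*$ up to order $J+1$ have Gaussian tails.

**Part 4: the alternative hypothesis.** Define
$$u_t^1=\tilde u_t+L_t^kA_t.$$
By (8) and (12),
$$|u_t^1-u_*|\le2Bu_*,\qquad \sum_tu_t^1=g(\gamma)\phi(m)-\partial_m^{J+1}A_* .$$
Note that $2B\le\min(\Delta,1/2)$.

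In (F) and (F₂) we have $A_*=0$. So for each $\gamma$, $q(t\mid m)=u_t^1(\gamma,m)/\{g(\gamma)\phi(m)\}$ is a probability kernel within a factor $1\pm\Delta$ of the uniform law on $\mathcal T$.

In (N), integration by parts shows that $u_1^1(\gamma,\cdot)/g(\gamma)$ has the same moments of orders $0,\dots,J$ as $\phi$. It also lies within a factor $1\pm\Delta$ of $\phi$.

In every case, (6) with latent density $u^1$ satisfies Assumption 1 given $\gamma$, with SNP effect $\gamma$ and causal effect $b$.

Under either hypothesis, let each SNP independently be non-null with probability $\rho=3s/p$, which tends to zero. Null SNPs follow the reference model with $T$ uniform on $\mathcal T$. With probability tending to one, at most $4s$ SNPs are non-null, at least $s$ are drawn from $g_1$, and all have $\gamma\le\kappa^2/4$. Assumption 2 then holds. Conditioning the priors on this event changes the data distributions by $o(1)$ in total variation, so we may compare the unconditioned ones.

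**Part 5: the hypotheses are indistinguishable.** For a function $u(\gamma,m)$, let $u^{[t]}$ be its convolution in $m$ with $\mathcal N(0,t-1)$. The map (6) sends a latent density $(u_t)$ to the observed density
$$(t,x,y)\mapsto\int_0^\infty t\,u_t^{[t]}\big(\gamma,t(x-\gamma)\big)\,\phi(y-b\gamma)\,\mathrm d\gamma .$$
Let $F_0,F_1,F_*$ be the images of $u^0,u^1,u_*$. A null SNP has density $F_\emptyset=n^{-1}\sqrt t\,\phi(\sqrt t\,x)\phi(y)$.

Fix $(t,x)$ and put $G(\gamma)=tA_t^{[t]}(\gamma,t(x-\gamma))$. Differentiating along this line applies $L_t$, which commutes with the convolution. By (12), for $r\le k$,
$$|G^{(r)}|\le BG_*,\qquad G_*(\gamma)=n^{-1}g(\gamma)\sqrt t\,\phi\big(\sqrt t(x-\gamma)\big).$$

The image of the repair $L_t^kA_t$ is $\int_0^\infty G^{(k)}(\gamma)\phi(y-b\gamma)\,\mathrm d\gamma$. Integrate by parts $k$ times, recalling that $G=0$ for $\gamma>\kappa^2$. We obtain $F_1-F_0=E_1+E_2+E_3$. Here $E_1$ is the remaining integral, $E_2$ collects the boundary terms at $\gamma=0$, and $E_3$ is the truncation error from (7). They satisfy
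$$|E_1|\le Bb^k\int_0^\infty G_*(\gamma)\,|\mathrm{He}_k(y-b\gamma)|\,\phi(y-b\gamma)\,\mathrm d\gamma,$$
$$|E_2|\le BF_\emptyset\sum_{i<k}b^i|\mathrm{He}_i(y)|,\qquad \|E_3\|_1\le s^{-2}.$$

In what follows, integrals are over $(t,x,y)$. Recall that $\mathbb E\,\mathrm{He}_i(Z)^2=i!$ and $b\sqrt k\le1/2$. The Cauchy–Schwarz and Minkowski inequalities give
$$\int\frac{E_1^2}{F_*}\le B^2b^{2k}k!\le\frac{B^2}{M},\qquad \int\frac{E_2^2}{F_\emptyset}\le B^2\Big(\sum_{i<k}b^i\sqrt{i!}\Big)^2\le4B^2 .$$

One SNP has marginal density $\bar F_i=(1-\rho)F_\emptyset+\rho F_i$ under hypothesis $i$, and $\bar F_1\ge\frac12\max(F_\emptyset,\rho F_*)$. We use
$$(\sqrt v-\sqrt{v'})^2\le\min\{(v-v')^2/v,\ |v-v'|\}$$
with $v=\bar F_1$ and $v'=\bar F_0$. Take the first bound where $|E_3|\le|E_1+E_2|$, and the second elsewhere. This gives
$$p\int\big(\bar F_1^{1/2}-\bar F_0^{1/2}\big)^2\le CpB^2\Big(\frac\rho M+\rho^2\Big)+\frac{2p\rho}{s^2}\le\frac C{\kappa^2}\Big(1+\frac{s^2\Delta^2}p\Big)+\frac6s\to0.$$
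Squared Hellinger distance is subadditive over products. Hence the two data distributions have total variation distance $o(1)$.

**Part 6: the separation.** Since $\beta_1-\beta_0=b\delta/(1+\delta)$,
$$\log\frac{\Delta}{\beta_1-\beta_0}=\frac{\log M}{2k}+\frac d2\log\frac\kappa d+O(d+\log\kappa).$$
Take $k=\lceil\sqrt{(\log M)/(a\ell)}\,\rceil$. By (3), $k\to\infty$ and $d\sim ak\asymp\lambda/\sqrt\ell=o(R)$. Consequently $\log(\kappa/d)=\ell+O(\log\ell)$.

Each of the first two terms is therefore $(\frac12+o(1))\sqrt a\,\Lambda$, and the remainder is $o(\Lambda)$. So $\beta_1-\beta_0\ge2r_s$ for large $s$. No estimate is at distance less than $r_s$ from both $\beta_0$ and $\beta_1$. The two error probabilities thus sum to at least $1-o(1)$. ∎

### S.3 Proof of Lemma 1

Write $\psi=\psi_k$ and $z=\beta\gamma/b-X$. The defining property of the Hermite polynomials gives
$$\mathbb E[U_k(b)\mid X,T]=bT\Big\{\sum_{l<k}\frac{\psi^{(l)}(X)}{l!}z^{l+1}+\mathcal C_{k,T}\psi(X)\Big\}. \tag{13}$$
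At $b=\beta$ we have $z=-\varepsilon$.

For $\varepsilon\sim\mathcal N(0,1/t)$ and smooth $f$ of polynomial growth, $\mathbb E[e^{u\varepsilon}f(X)]=e^{u^2/(2t)}\mathbb Ef(X+u/t)$. Apply this to $f^{(l)}$, differentiate $l+1$ times at $u=0$, and sum over $l$. The result is
$$\mathbb E_0\Big[\varepsilon\sum_{l<k}\frac{f^{(l)}(X)}{l!}(-\varepsilon)^l\ \Big|\ T=t\Big]=\mathbb E_0[\mathcal C_{k,t}f(X)\mid T=t]. \tag{14}$$
Only $2k-1$ derivatives of $f$ are involved, so we may take $f=\psi$. Hence $\mathbb E_0U_k(\beta)=0$.

If $f$ is a polynomial of degree less than $k$, the left side of (14) is $f(\gamma)\,\mathbb E_0[\varepsilon\mid T=t]=0$ for every $\gamma$. Gaussian convolution is injective on polynomials, so $\mathcal C_{k,t}f=0$. Therefore all derivatives of order less than $k$ cancel in $\mathcal C_{k,t}$.

Consider a term of $\mathcal C_{k,t}$ of order $r=2l+1-2i\ge k$. Since $l+1-i=(r+1)/2$, its coefficient has modulus at most
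$$\frac{k\,2^k}{((r+1)/2)!}\le C^rk^{-r/2}.$$
There are at most $k$ terms of each order. By (2),
$$|\mathcal C_{k,T}\psi|\le\sum_{r=k}^{2k-1}(C\sqrt k/R)^r\le(C\sqrt k/R)^k. \tag{15}$$

By Taylor's theorem and (2), $\mathrm{Rem}=\psi(\gamma)-\sum_{l<k}\psi^{(l)}(X)(-\varepsilon)^l/l!$ satisfies $|\mathrm{Rem}|\le(16e|\varepsilon|/R)^k$. At $b=\beta$, expression (13) equals
$$-\beta T\varepsilon\psi(\gamma)+\beta V,\qquad V=T\{\varepsilon\,\mathrm{Rem}+\mathcal C_{k,T}\psi(X)\}.$$
By (1), the first term is centered under both laws. It follows that $\mathbb E_0V=0$ and $\mathbb EU_k(\beta)=\beta\,\mathbb EV$.

Sub-Gaussian moment bounds and (15) give $\mathbb E_0|V|\le(C\sqrt k/R)^k$, and (4) completes the proof. The case $k=1$, $\beta=0$ is immediate. For Section 5.2, use $|\mathbb EV|\le\mathbb E|V|$ in place of (4). ∎

### S.4 Proof of Lemma 2

(i) The derivative of (13) in $b$ is
$$T\Big\{\sum_{l<k}\frac{\psi^{(l)}(X)}{l!}\Big(z^{l+1}-(l+1)\frac{\beta\gamma}{b}z^l\Big)+\mathcal C_{k,T}\psi(X)\Big\}.$$
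For $j\in\mathcal A$ and $b$ in the stated range, $|\beta\gamma/b-\gamma|\le10$, so $|z|\le10+|\varepsilon|$. Also $16k/R\le1$.

By (2) and (15), the terms other than $-T(\beta\gamma/b)\psi(X)$ total at most $Ck(1+|z|)e^{|z|}$ in modulus. Moreover $|\psi(X)-\psi(\gamma)|\le16k|\varepsilon|/R$. Thus
$$\partial_b\mathbb EU_k(b)=-\gamma\psi(\gamma)\,\mathbb ET+O(k).$$
Summing over $\mathcal A$ gives at most $-sR+O(sk)$, and $k\le\lambda=o(R)$.

(ii) The function $b^{k-1}U_k(b)$ is a polynomial in $b$ of degree at most $k$. Expand it using $\mathrm{He}_r(Y-bX)=\sum_i\binom ri\mathrm{He}_{r-i}(Y)(-bX)^i$. On the support of $\psi$ we have $|X|\le3R$, and for $j\in\mathcal A$ we have $\|\mathrm{He}_r(Y)\|_2\le(3R+\sqrt r)^r$. Each coefficient therefore has $L^2$ norm at most $\kappa^{Ck}$.

The centered sum of a coefficient over at most $4s$ independent SNPs has $L^2$ norm at most $2\sqrt s\,\kappa^{Ck}$. Summing over the $k+1$ coefficients, with $|b|\le2$, proves the claim. ∎

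### S.5 Proof of Theorem 2

We work on the event $\max_j|\varepsilon_j|\le R/4$, whose probability tends to one. On it, $\sum_jU_{j,k}=\Psi_k$ for every $k$.

*The pilot.* Restricted to $\mathcal A$, the denominator of $\tilde\beta$ has mean at least $sR-O(s)$ and standard deviation $O(R\sqrt s)$. The variable $\Psi_1(\beta)$ has variance $O(s)$, and by Lemma 1 its mean is $O(s|\beta|\Delta/R)$. Hence, with probability tending to one,
$$|\tilde\beta-\beta|\le C\Delta|\beta|/\kappa+s^{-1/2}. \tag{16}$$
By (3), $s^{-1/2}=\Delta M^{-1/2}=o(\Delta e^{-\Lambda}/\kappa)$. If $|\tilde\beta|\le e^{-\Lambda'}$, then (16) gives $|\tilde\beta-\beta|\le C\Delta e^{-\Lambda'}/\kappa$, which suffices.

*The higher-order step.* Now suppose that $x=-\log|\tilde\beta|<\Lambda'$. Then (16) gives $|\tilde\beta-\beta|\le C|\tilde\beta|/\kappa$ and $x\ge-1$. So the search interval contains $\beta$. Each $b$ in it satisfies $|b-\beta|\le3|\beta|/R$ and $|\tilde\beta|/2\le|b|\le2$. Also
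$$1\le\hat k\le\bar k:=\lceil2(\Lambda+1)/\ell\rceil=o(\lambda).$$

Write $\bar\Psi_k=\mathbb E\Psi_k$. Since $C\sqrt{\bar k}/R\le\sqrt{\lambda/\kappa}=e^{-\ell/2}$, Lemma 1 yields
$$|\bar\Psi_{\hat k}(\beta)|\le8s\Delta\,e^{-x-\hat k\ell/2}\le8s\Delta e^{-\Lambda'}.$$

By Markov's inequality, with probability at least $1-\bar k/\kappa$, the supremum in Lemma 2(ii) is at most $\sqrt s\,\kappa^{Ck+1}$ for all $k\le\bar k$ simultaneously. The choice of $\hat k$ ensures that
$$(\hat k-1)x\le\frac{\Lambda'^2}{2\ell}=\frac{(1-\omega)^2}{2}\log M .$$
In addition, $2^{\bar k}\kappa^{C\bar k+1}=e^{O(\Lambda)}=M^{o(1)}$ and $\sqrt s=s\Delta M^{-1/2}$. Throughout the search interval we therefore have
$$|\Psi_{\hat k}(b)-\bar\Psi_{\hat k}(b)|\le s\Delta\,M^{\{(1-\omega)^2-1\}/2+o(1)}\le s\Delta e^{-\Lambda'}.$$

By definition $|\Psi_{\hat k}(\hat\beta_{\mathtt{HIVW}})|\le|\Psi_{\hat k}(\beta)|$. The bias and fluctuation bounds then give
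$$|\bar\Psi_{\hat k}(\hat\beta_{\mathtt{HIVW}})-\bar\Psi_{\hat k}(\beta)|\le18s\Delta e^{-\Lambda'}.$$
By Lemma 2(i), $|\hat\beta_{\mathtt{HIVW}}-\beta|\le36\Delta e^{-\Lambda'}/R$. ∎

### S.6 Proof of Theorem 3

The proof of Proposition 1 uses only that $Y-\beta\gamma$ is centered, has bounded variance and is independent of the exposure data. It therefore still applies.

For the lower bound, use Section S.2 with $k=3$ and $b=\kappa^{-2}$. For $\mu=b\gamma\in[0,1]$, let $\mu+\alpha$ take the values $\pm2$ with probabilities $(1\pm\mu)^2/8$, and the value $0$ otherwise. Then $\alpha$ has mean $0$ and variance $1$, and $|\alpha|\le3$. For null SNPs, and in the negligible case $\gamma>\kappa^2$, give $\alpha$ the law corresponding to $\mu=0$.

For $\gamma\le\kappa^2$, the density $\phi(y-b\gamma)$ in Part 5 is replaced by a density $\varphi(y\mid b\gamma)$ that is quadratic in $\gamma$. Three integrations by parts give $E_1=0$. Since $|\partial_\mu^i\varphi(y\mid0)|\le C\varphi(y\mid0)$ for $i\le2$, we also have $|E_2|\le CBF_\emptyset$.

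The two data distributions again have total variation distance $o(1)$. The separation is $b\delta/(1+\delta)\ge c\Delta\kappa^{-8-d/2}$, where $d\le J+4$. ∎
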